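# A Nearly Linear Search Guarantee for Control Knowledge in Answer Set Planning with Randomized Clause Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal, procedural and HTN-based control knowledge can be added to an answer set planner as ordinary rules, but the solver need not save the search that a forward planner saves with the same knowledge. In this paper we give an encoding that comes with such a guarantee. We consider plans of a given length in deterministic domains whose successor states are found by unit propagation. We consider clause-learning solvers that restart frequently, keep their learned clauses, and make each decision at random with some fixed probability. Their branching heuristic is otherwise arbitrary.

For every $\delta>0$ we construct the encoding in randomized polynomial time. With high probability, every such solver then finds a plan, or proves that there is none, after an expected $\mathrm{poly}(\text{input})\cdot S^{1+\delta}$ conflicts. Here $S$ is the largest number of distinct nodes at one depth of the controlled forward search. We also prove that the original encoding of temporal knowledge has no polynomial guarantee, and that no goal-independent encoding of polynomial size has one for all heuristics once the random decisions are dropped.

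## 1. Introduction and Motivation

A forward planner such as TLPlan [Bacchus and Kabanza 2000] or SHOP [Nau et al. 1999] uses control knowledge directly: it does not extend a partial plan that the knowledge rejects. A planner based on model finding uses it indirectly. The knowledge becomes part of a logical theory, and the search is left to a general-purpose solver.

Son, Baral, Tran and McIlraith [2006] developed the second approach for answer set planning. They encoded temporal constraints, GOLOG-like programs and hierarchical task networks (HTNs) as additions to a fixed planner, and proved correctness theorems for the encodings. In a footnote to their introduction they point out that the added rules carry no guarantee of reducing the solver's search. In their conclusion they challenge answer set systems to approach the performance of planners that execute the knowledge. Huang et al. [1999] study the same issue experimentally for satisfiability planning.

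The difficulty is that a solver does not search forward. It may branch on a state late in the plan, and spend its time on states that the knowledge has made unreachable. One could prescribe its branching order, but the control would then reside in the solver and no longer in the rules. We show that suitable rules suffice, provided that the solver restarts and occasionally branches at random. Our contributions, and the outline of the paper, are as follows.

1. In Section 3 we translate the three kinds of knowledge into rules that expose the nodes of the forward search as lists of atoms. The planner module is left as it is. We assume a deterministic domain whose successor states follow by unit propagation. This holds for every consistent domain without static causal laws.

2. In Section 4 we ask what a solver achieves without further help. On such programs, when there is no plan, it is at most quasi-polynomially slower than forward search. A superpolynomial slowdown does occur, already for the original encoding of temporal knowledge.

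3. In Section 5 we prove our main result. We add polynomially many redundant rules that define random fingerprints of search nodes. The expected number of restarts then becomes $\mathrm{poly}(\text{input})\cdot S^{1+\delta}$, whether or not a plan exists. The rules do not depend on $S$, which may be exponential. Related bounds hold for search ordered by an evaluation function and, using several solver calls, for depth-first search.

4. Also in Section 5, we show that the assumption of random decisions cannot simply be dropped, for any goal-independent encoding of polynomial size.

All proofs are in Appendix A. Appendix B states the published results that they use.

Concerning closely related work, Pipatsrisawat and Darwiche [2011] show that clause learning simulates resolution, and Rintanen [2011] shows that satisfiability planning simulates IDA\*. Singh et al. [2026] obtain short solver runs for formulas with small sequences of interpolants. These simulations choose the solver's decisions.

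The known guarantees for random decisions are those of Atserias et al. [2011] and Jeavons and Petke [2012]: a refutation of width $w$ on $N$ variables is found after $N^{O(w)}$ restarts. Applied directly to planning, this is exponential in the number of fluents. For a search tree of size $S$ with no plan, the size-width relation of Ben-Sasson and Wigderson [2001] gives a quasi-polynomial bound. Our bound is nearly linear, allows duplicate detection, and covers solvable problems.

## 2. Preliminaries and Background

### 2.1 Planning problems

We follow Son et al. [2006]. A planning problem $\langle D,\Gamma,\Delta\rangle$ consists of a consistent domain description $D$ in the action language $\mathcal B$, a complete initial state $\Gamma$, and a set $\Delta$ of goal literals. The plan length $n$ is given in unary.

For a set $\psi$ of fluent literals, $holds(\psi,t)$ abbreviates the atoms $holds(l,t)$ with $l\in\psi$. We write $\bar l$ for the complement of $l$. The planner $\Pi_n$ has the following ground rules.

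$$
\begin{array}{ll}
holds(l,0)\leftarrow & l\in\Gamma\\
possible(a,t)\leftarrow holds(\psi,t) & \mathbf{executable}(a,\psi)\in D\\
holds(l,t{+}1)\leftarrow occ(a,t),possible(a,t),holds(\psi,t) & \mathbf{causes}(a,l,\psi)\in D\\
holds(l,t)\leftarrow holds(\psi,t) & \mathbf{caused}(\psi,l)\in D\\
holds(l,t{+}1)\leftarrow holds(l,t),\ not\ holds(\bar l,t{+}1) &\\
occ(a,t)\leftarrow possible(a,t),\ not\ nocc(a,t) &\\
nocc(a,t)\leftarrow occ(b,t) & a\ne b\\
\bot\leftarrow holds(l,t),holds(\bar l,t) &\\
\bot\leftarrow not\ holds(l,n) & l\in\Delta
\end{array}
$$

States are indexed by $0,\dots,n$. We omit the irrelevant action occurrence at time $n$.

### 2.2 Control knowledge

A *temporal constraint* is built from fluent literals with Boolean connectives and the operators **next**, **until**, **always** and **eventually**. It is evaluated on the states of a trajectory, with the last state repeated forever. Subformulas $\mathbf{goal}(l)$ are replaced by their truth values.

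A *general program* combines procedural and HTN constructs. Its *traces* are defined recursively.

- A trace of an action is one step that performs the action.
- A trace of a test $\phi$ is a single state satisfying $\phi$.
- A trace of a choice is a trace of one of its alternatives.
- A trace of **while** $\phi$ **do** $p$ is a concatenation of zero or more traces of $p$, each starting in a state satisfying $\phi$. Its last state violates $\phi$.
- A trace of a network is a concatenation of one trace of each task, in an order that respects the ordering constraints. Specified formulas must hold before a task, after a task, or throughout the interval between two tasks.

Sequences are two-task networks. Conditionals and choices of arguments reduce to tests, sequences and choices. Procedures are not recursive, so a ground program is a directed acyclic graph. Its size is the size of this graph.

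### 2.3 Clause-learning solvers

Conflict-driven answer set solvers work on the *completion* $\mathrm{Comp}(P)$ of a program $P$ [Gebser et al. 2012]. It has a variable for each atom and for the body of each rule that is not a constraint. Its clauses say that a body is the conjunction of its literals and that an atom is the disjunction of its bodies. Each constraint contributes one clause.

For a clause set $F$ and sets of literals $\alpha,\beta$, we write $F,\alpha\vdash\beta$ if unit propagation from $\alpha$ derives all of $\beta$ or reaches a conflict. We write $F,\alpha\vdash\bot$ if it reaches a conflict. A Boolean circuit is encoded by rules $g\leftarrow x,y$ and $g\leftarrow not\ x$, and propagation evaluates it once its inputs are assigned.

**Definition 2.1.** A domain is *propagating* if it is deterministic and has the following property. From the values of the atoms $holds(\cdot,t)$ in a state $s$, and from $occ(a,t)$ for an action executable in $s$, propagation in $\mathrm{Comp}(\Pi_n)$ derives the values of the atoms $holds(\cdot,t+1)$ in the successor state.

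A consistent domain without static laws is propagating. Indeed, $occ(a,t)$ falsifies the other occurrences at $t$, so the bodies of all dynamic laws are evaluated. For $l\in s$, the inertia rule for $\bar l$ has a false body. This determines $holds(\bar l,t+1)$, and then $holds(l,t+1)$.

A *solver* for a clause set $F$ with $N$ variables keeps a database, initially $F$, and a sequence of decision literals. It repeatedly propagates the decisions, obtaining the *trail*, and continues as follows.

- If there is no conflict and the trail is total, it returns the trail.
- If there is no conflict and the trail is partial, it decides an unassigned literal.
- If there is a conflict and no decision has been made, it reports unsatisfiability.
- On any other conflict it learns an *asserting clause*, and then backjumps or restarts.

An asserting clause is implied by $F$. Just before the last decision, one of its literals was unassigned and the others were false. First-UIP clauses are asserting. The solver may also add other clauses implied by $F$. It deletes no clauses.

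**Definition 2.2.** A solver is *$\varepsilon$-fair* if at each decision, whatever has happened before, each unassigned literal is chosen with probability at least $\varepsilon/(2N)$.

Any heuristic becomes $\varepsilon$-fair if it is overridden, with probability $\varepsilon$, by a random variable with a random sign.

A *run* is the period between two restarts, and we state our bounds in runs. With a restart after at most $r$ conflicts, the number of conflicts is at most $r$ times larger. With Luby's schedule, $\rho$ runs contain $O(\rho\log\rho)$ conflicts. Since every completed run adds a new clause, $\log\rho=O(N)$, so this too costs only a polynomial factor.

## 3. Forward Search as a Logic Program

### 3.1 Controllers

We first describe the three kinds of knowledge in the form in which a forward planner uses them. Compiling control programs into automata is a familiar technique [Baier et al. 2007].

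**Definition 3.1.** A *controller* $K$ consists of an initial word of fixed length and circuits $g_0,\dots,g_{T-1}$, where $T=(n+1)r$. Each circuit reads the current word, the current state and one choice bit. It either fails or outputs a new word. Steps $tr,\dots,tr+r-1$ form round $t$ and read the state $s_t$. For $t<n$, the last circuit of round $t$ also outputs the action $a_t$. A trajectory is *admitted* if some sequence of choices produces its actions without failure.

**Proposition 3.2.** Given a temporal constraint or a general program, one can construct in polynomial time a controller that admits exactly the trajectories of length $n$ that satisfy it. Between rounds, its words are progressed formulas or interpreter stacks, respectively.

*Proof.* See Appendix A.1. ∎

Several pieces of knowledge are combined by running their controllers side by side and failing when their actions disagree.

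A node of the *forward search* at depth $j$ is a pair of a word and a state that can be reached in $j$ steps. A choice has no successor if the circuit fails or outputs an action that is not executable. At the last step, it also has no successor if the goal is false.

The program $\mathrm{Ctl}(K)$ contains facts for the initial word and the gates of the circuits, which read the state from the atoms $holds(\cdot,t)$. It also contains the rules

$$
c_j\leftarrow not\ c'_j,\qquad c'_j\leftarrow not\ c_j,\qquad \bot\leftarrow fail_j,\qquad \bot\leftarrow out(a,t),\ not\ occ(a,t).
$$

Here $c_j$ is the choice bit of step $j$, and $fail_j$ and $out(a,t)$ are circuit outputs.

### 3.2 Layered programs

Our upper bounds use only the following structure. For a list $X$ of atoms and a word $v$, we write $X=v$ for the corresponding set of literals.

**Definition 3.3.** A *layered program* is a program $P$ together with atoms $c_0,\dots,c_{T-1}$ and lists $X_0,\dots,X_T$ of $m$ distinct atoms each. Different lists may overlap.

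Let $F=\mathrm{Comp}(P)$ and let $\kappa$ be a set of literals. A *search graph under $\kappa$* is given by a word $v_0$ and partial functions $f_t:\{0,1\}^m\times\{0,1\}\to\{0,1\}^m$. Put $A_0=\{v_0\}$, and let $A_{t+1}$ be the set of defined values $f_t(v,e)$ with $v\in A_t$. A *complete path* is a sequence $e_0,\dots,e_{T-1}$ of choices that leads from $v_0$ to $A_T$. We require:

- **(G1)** $F,\kappa\vdash X_0=v_0$.
- **(G2)** For $v\in A_t$, we have $F,\kappa,X_t=v,c_t=e\vdash X_{t+1}=f_t(v,e)$. If $f_t(v,e)$ is undefined, this propagation reaches a conflict.
- **(G3)** For each complete path, propagation from the literals $c_t=e_t$ yields a total model of $F$, and this model satisfies $\kappa$.

The *breadth* of the graph is $S=\max_t|A_t|$. The graph is *decisive* if $\kappa=\emptyset$ or it has a complete path. When $\kappa$ is not mentioned, it is empty.

**Theorem 3.4.** Let the domain be propagating and let $P=\Pi_n\cup\mathrm{Ctl}(K)$. Then

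(i) $P$ is a layered program, and the forward search is a search graph for it; and

(ii) the models of $\mathrm{Comp}(P)$ correspond to the answer sets of $P$, and they describe exactly the admitted trajectories that achieve $\Delta$.

*Proof.* See Appendix A.1. ∎

By (ii), all loop formulas of $P$ are implied by its completion. A solver that adds them is therefore covered by Section 2.3.

## 4. Search without Redundant Rules

A solver need not follow the layers, but their presence already limits its search.

**Theorem 4.1.** Let a layered program have a search graph of breadth $S$ with no complete path, and let its completion have $N$ variables. Then every $\varepsilon$-fair solver halts after an expected $(2N/\varepsilon)^{O(\log(2S)\log(2T))}$ runs.

*Proof.* See Appendix A.3. ∎

This bound cannot be made polynomial. The example uses the temporal encoding $\Pi_n^{TLP}$ of Son et al. [2006], whose relevant rules we recall in the proof.

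Call a solver *plain* if it satisfies two conditions. First, it chooses every decision uniformly among the unassigned literals. Second, each clause it adds is obtained from the conflicting clause by at most $N$ resolution steps with reasons of literals on the trail. First-UIP learning meets the second condition, and a plain solver is $1$-fair.

**Theorem 4.2.** For all large $p$ there are a planning problem without static laws and a temporal constraint, of size $p^{O(1)}$, such that

(i) forward search with progression finds that there is no plan after visiting $O(p)$ states, and $\Pi_n^{TLP}$ has a search graph of breadth $O(p)$; and

(ii) with probability at least $1-1/p$, a plain solver that restarts after at most $p$ conflicts needs $p^{\Omega(\log p)}$ runs on $\mathrm{Comp}(\Pi_n^{TLP})$.

*Proof.* See Appendix A.4. ∎

## 5. Fingerprints of Search Nodes

### 5.1 The rules

A random decision on a bit of a node costs a factor of about $N$ in probability, and supplies at most one bit of information. We add atoms that supply almost $\log N$ bits each. Such an atom says that a hash function with a large range takes a given value on the node. A few of these atoms form a *key*, which narrows the reachable nodes of a layer down to a short list. A residue then identifies a node within the list, as in two-level hashing [Fredman et al. 1984].

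Let $P$ be layered. Let $z$ be the maximum of $2$, $m$, $T$ and the number of variables of $\mathrm{Comp}(P)$. Put

$$\mu=m+\lceil\log_2(4T^2+1)\rceil,\qquad L=2\mu+T+6,\qquad R=\mu L^2 .$$

Let $q$ be a power of two, polynomial in $z$, which is fixed in Appendix A.5. Write $[q]=\{0,\dots,q-1\}$. A *fingerprint module* has four parts.

1. *Weights.* Draw $\omega_0,\dots,\omega_{T-1}$ independently and uniformly from $\{1,\dots,4T\}$. Adders compute $W_0=0$ and $W_{t+1}=W_t+\omega_tc_t$ in binary. Let $Y_t$ be the list of $\mu$ atoms formed by $X_t$ and the bits of $W_t$. For $0\le x\le4T^2$, add
$$total(x)\leftarrow\text{“}W_T=x\text{”}.$$

2. *Digits.* For $0\le t\le T$ and $1\le j\le\mu+1$, independently draw an $L$-wise independent uniform function $h_{t,j}:\{0,1\}^\mu\to[q]$. A random polynomial of degree less than $L$ over a binary field, truncated to $\log_2q$ bits, will do. For $a\in[q]$, add
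$$digit(t,j,a)\leftarrow\text{“}h_{t,j}(Y_t)=a\text{”}.$$

3. *Residues.* Reading $Y_t$ as an integer, add for $0\le a<r\le R$
$$res(t,r,a)\leftarrow\text{“}Y_t\bmod r=a\text{”}.$$

4. *Redundant constraints.* For all $t$, $j$ and $r$, add
$$\bot\leftarrow not\ digit(t,j,0),\dots,not\ digit(t,j,q-1),$$
$$\bot\leftarrow not\ res(t,r,0),\dots,not\ res(t,r,r-1).$$

In each quoted body, the value on the left is computed in binary by a circuit, and the body tests its bits. Let $P^+$ be $P$ together with $z$ independent modules on disjoint sets of new atoms. The modules use no information about the search graph.

### 5.2 The guarantee

**Theorem 5.1.** Fix $\varepsilon,\delta\in(0,1]$. There is a constant $c$ for which the following holds. For every layered program $P$, the program $P^+$ is constructed in randomized polynomial time, and

(i) for every outcome of the construction, restriction to the atoms of $P$ is a bijection between the answer sets of $P^+$ and those of $P$, and likewise for the models of the completions; and

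(ii) if $P$ has a decisive search graph of breadth $S$ under at most one literal, then with probability at least $1-2^{-z}$ over the construction, every $\varepsilon$-fair solver halts on $\mathrm{Comp}(P^+)$ after an expected number of runs of at most
$$z^{c}\,S^{1+\delta}.$$

*Proof.* See Appendix A.5. ∎

Two ideas in the proof deserve mention. Relating the keys of consecutive layers directly would require both keys at once, at a cost of $S^2$. We instead exchange the old key for the new one a digit at a time.

Also, a solver can keep running into conflicts when there are many plans. The weights single out one plan, by the Isolation Lemma of Mulmuley et al. [1987]. After enough learning, deciding the corresponding atom $total(x)$, together with $\kappa$, produces this plan by propagation.

We now return to planning. Let a *rank* be a function from nodes to a polynomial range of integers, computed by a circuit. Given a rank, we include in $P$ gates $above(\theta)$, which are true when some layer has rank greater than $\theta$.

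**Corollary 5.2.** Consider a planning problem with a propagating domain and any combination of temporal, procedural and HTN-based knowledge. Let $K$ be its controller and $P=\Pi_n\cup\mathrm{Ctl}(K)$. Each of the following holds for all $\varepsilon$-fair solvers, with probability at least $1-T2^{-z}$ over the construction of $P^+$.

(i) One call on $P^+$ finds an admitted plan or proves that there is none. It takes an expected $z^{O(1)}S^{1+\delta}$ runs, where $S$ is the breadth of the forward search.

(ii) Suppose that a rank is given and an admitted plan exists. Let $\theta$ be least such that some complete path has all ranks at most $\theta$. In (i), it suffices to count the nodes reachable through nodes of rank at most $\theta$.

(iii) Let depth-first search, trying choice $0$ first, visit $V$ distinct nodes before it succeeds or exhausts the graph. Then the problem is solved by a sequence of calls on $P^+$, with some choice atoms fixed, using an expected $z^{O(1)}V^{1+\delta}$ runs in total.

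*Proof.* See Appendix A.6. ∎

Item (ii) applies to the evaluation functions of best-first search, counting all ties at $\theta$. It also applies to limited discrepancy search, where the word records the number of choices equal to $1$. In particular, if the knowledge leads to a plan by always taking the first choice, one call needs only polynomially many runs. Neither $\theta$ nor $V$ has to be known.

### 5.3 Limits of the guarantee

Call a clause set an *open encoding* of an action theory and a general program if its models, restricted to the atoms $holds$ and $occ$, describe exactly the traces of length $n$ from the initial state. A goal is imposed on it by unit clauses. For a general program, $\mathrm{Comp}(P^+)$ without its goal constraints is an open encoding.

**Theorem 5.3.** For every $d$ and all large $p$ there are an action theory without static laws, a general program and a length $n$, of total size at most $p^3$, such that

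(i) for every goal, the forward search has $p^{O(d)}$ nodes; and

(ii) for every open encoding of size at most $p^{3d}$, there is a goal on which some solver has at least $2^{p^2}$ conflicts. This solver restarts after each conflict and learns the negation of its decisions, but it is not fair.

*Proof.* See Appendix A.7. ∎

**Remark 5.4.** The exponent of $S$ cannot be a constant below $1$ unless the nondeterministic strong exponential time hypothesis [Carmosino et al. 2016] fails. Guessing $r$ bits and testing a CNF formula on them is a layered program of breadth at most $2^r$. With a smaller exponent, an outcome of the construction and the resolution proof produced by a plain solver would certify unsatisfiability in time $2^{(1-\Omega(1))r}$ times a polynomial.

## 6. Conclusion

We have shown that control knowledge can be stated entirely in rules and still bound the search of a solver that knows nothing about planning. For propagating domains and fair solvers with frequent restarts, the number of conflicts is nearly linear in the breadth of the forward search, up to a polynomial in the input. Theorem 5.1 concerns arbitrary layered programs, so it also applies to bounded model checking of circuits.

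The result is asymptotic, and we do not claim that the fingerprint rules are practical. The polynomial factor has large degree. The bound counts conflicts, and straightforward propagation over the learned clauses gives a running time of $z^{O(1)}S^{2+O(\delta)}$ with constant probability. Clause deletion is not covered, and the comparison with depth-first search uses several calls. A logarithmic gap also remains between the exponents in Theorems 4.1 and 4.2.

## Appendix A – Proofs

### A.1 Proofs of Proposition 3.2 and Theorem 3.4

*Proof of Proposition 3.2.* For a temporal constraint $\phi$ we use progression [Bacchus and Kabanza 2000]. The truth of each subformula at time $t$ is a Boolean function of $s_t$ and of the truth of the subformulas at time $t+1$. Together these functions have a circuit of size $O(|\phi|)$.

The word before round $t$ describes a circuit that computes the truth of $\phi$ at time $0$ from the truth of the subformulas at time $t$. A round substitutes the above functions for the inputs, simplifies, and fails if the result is the constant false. It then chooses an action bit by bit. Any polynomial-time simplifier that preserves equivalence and does not increase size may be used. The word thus describes $O(n|\phi|)$ gates. Round $n$ evaluates the subformulas on the constant sequence $s_n,s_n,\dots$ and fails unless the circuit is true.

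For a general program $p$, the word is a stack that initially contains $p$. An entry is either a subprogram or an *open network*, which records its started and finished tasks. In state $s$, the interpreter may treat the top entry in the following ways.

(a) Pop a subprogram of which the single state $s$ is a trace. This is decided bottom-up in polynomial time. For a network it means that $s$ is a trace of every task, that the ordering is acyclic, and that $s$ satisfies all required formulas.

(b) Pop an action and output it, which ends the round.

(c) Replace a choice by an alternative, open a network, or push the body of a loop whose condition holds.

(d) In an open network with a task in progress, mark that task finished if its postconditions hold. With no task in progress, pop the network if all tasks are finished. Otherwise, start and push a new task whose predecessors are finished and whose preconditions hold.

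Before each transition, the interpreter checks every formula required between a finished task and an unstarted task of an open network. Round $n$ must empty the stack.

By induction on $p$, the successful executions produce exactly the traces of $p$. Each trace has an execution that uses (a) whenever a subprogram contributes no action. In such an execution, all subprograms expanded by (c) during a round contain that round's action, so they lie on one descending path of $p$. The stack also lies on a descending path, and each open network accounts for $O(|p|)$ transitions. Hence $O(|p|^2)$ transitions per round suffice. We select each transition bit by bit, pad the rounds to equal length, and convert the steps to circuits. ∎

*Proof of Theorem 3.4.* Let $X_j$ consist of the word before step $j$ and the atoms $holds(\cdot,t)$ for $t=\min(n,\lfloor j/r\rfloor)$. Condition (G1) follows from the initial facts and the consistency constraints.

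For (G2), propagation evaluates $g_j$. A failure violates a constraint. An output action $a$ forces $occ(a,t)$ and hence $possible(a,t)$. This gives a conflict if $a$ is not executable, and otherwise gives the successor state by Definition 2.1. A false goal at the last step violates a goal constraint.

Along a complete path, propagation therefore assigns all states, occurrences and gates, and then all remaining atoms and bodies. The path describes an admitted trajectory that achieves $\Delta$. By B.1, $\Pi_n$ has an answer set describing this trajectory. By B.2 it extends, with the given choices, to an answer set $M$ of $P$. Since $M$ gives a model of the completion, the propagation has no conflict and yields this model. This proves (G3).

Conversely, (G1) and (G2) show that the choices in any model of the completion form a complete path. The model is then the answer set just described. This proves (ii). ∎

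### A.2 Narrow derivations and fair solvers

Fix a clause set $F$ with $N$ variables and a width $w$. Let $\Sigma_0=F$. Obtain $\Sigma_{i+1}$ from $\Sigma_i$ by adding the clause $\neg\beta$ for every nonempty consistent set $\beta$ of at most $w$ literals with $\Sigma_i,\beta\vdash\bot$.

A set $\beta$ of any size is *refuted at stage $i$* if $\Sigma_i,\beta\vdash\bot$. Supersets of refuted sets are refuted. For $|\beta|<w$, two rules follow from the definition.

- *Probing.* If $\beta\cup\{x\}$ is refuted at stage $i$, then $\Sigma_{i+1},\beta\vdash\neg x$.
- *Splitting.* Let $C$ be a clause of $F$ or a complementary pair. If $\beta\cup\{x\}$ is refuted at stage $i$ for all $x\in C$, then $\beta$ is refuted at stage $i+1$.

A database $\mathcal D$ *simulates* $\Sigma$ if $\Sigma,\alpha\vdash x$ implies $\mathcal D,\alpha\vdash x$, for every $\alpha$ and every $x$ that is a literal or $\bot$.

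The next lemma is the absorption argument of Atserias et al. [2011] and Pipatsrisawat and Darwiche [2011]. We treat all clauses of a stage at once, so that the bound depends on the number of stages and not on the number of clauses.

**Lemma A.1.** After an expected $O\big(dwN(2N/\varepsilon)^w\big)$ runs, an $\varepsilon$-fair solver has halted or its database simulates $\Sigma_d$.

*Proof.* Suppose that $\mathcal D$ simulates $\Sigma_i$. Consider the pairs $(\alpha,x)$ with $|\alpha|<w$ for which $\alpha\cup\{x\}$ is refuted at stage $i$. There are at most $(2N+1)^w$ of them. Call such a pair *settled* if $\mathcal D,\alpha\vdash\neg x$. Once all pairs are settled, every conflict-free set closed under propagation in $\mathcal D$ is also closed and conflict-free for $\Sigma_{i+1}$. Then $\mathcal D$ simulates $\Sigma_{i+1}$.

Let $(\alpha,x)$ be unsettled at the start of a run, and let $U$ be the propagation closure of $\alpha$. Then $U$ is conflict-free and does not contain $\neg x$. It does not contain $x$ either, because $\mathcal D,\alpha,x\vdash\bot$.

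Call the run *lucky* if, for as long as the closure of $\alpha$ remains $U$, each decision is the first literal of $\alpha$ missing from the trail, or is $x$ when none is missing. Until $x$ is decided, the trail lies in $U$. So no conflict intervenes and the required literal is unassigned. The run is therefore lucky with conditional probability at least $\eta=(\varepsilon/2N)^w$.

A lucky run makes the closure of $\alpha$ grow or become conflicting. For if this has not happened when $x$ is decided, the trail is $U$ and a conflict follows. The asserting clause then has one literal unassigned in $U$ and all others false in $U$. Consequently $N$ lucky runs settle the pair.

Let $\tau=\lceil8(N+w\ln(2N+1)+1)/\eta\rceil$. By the Chernoff bound, the probability that the solver has not halted and a given pair is unsettled after $\tau$ runs is at most $e^{-\tau\eta/8}\le(2N+1)^{-w}/e$. A block of $\tau$ runs therefore completes the stage with probability more than $1/2$, whatever the history. Each stage thus takes at most $2\tau$ runs in expectation. ∎

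### A.3 Proof of Theorem 4.1

We combine the halving argument of mistake-bound learning [Littlestone 1988] with the midpoint recursion of Savitch [1970]. Put $\lambda=\lfloor\log_2S\rfloor+1$ and $w=\lambda(\lceil\log_2T\rceil+1)+1$. The sets $\Sigma_i$ stabilize by stage $(2N+1)^w$. In this proof, refutation and propagation refer to that stage.

A set $\pi$ of literals over $X_t$ is *light* if $|\pi|\le\lambda$ and at most $S/2^{|\pi|}$ words of $A_t$ satisfy it. The empty set is light. If some word of $A_t$ satisfies a light set $\pi$, then $|\pi|<\lambda$. In that case let $v_\pi$ be the bitwise majority of the satisfying words. For each literal $x$ of $X_t=v_\pi$, the set $\pi\cup\{\neg x\}$ is a larger light set.

We prove the following statement by induction on $t$.

$H(t)$: every light set over $X_t$ that no word of $A_t$ satisfies is refuted.

$H(0)$ follows from (G1). Let $t>0$ and assume $H(t')$ for all $t'<t$.

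*Claim.* Let $0\le t_1<t_2\le t$ and $|\beta|\le w-1-\lambda\lceil\log_2(t_2-t_1)\rceil$. Suppose that $\beta$ propagates to $X_{t_1}=v$ for some $v\in A_{t_1}$. Suppose that it also propagates to a set of literals over $X_{t_2}$ that no word of $A_{t_2}$ satisfies. Then $\beta$ is refuted.

We use induction on $t_2-t_1$. If $t_2=t_1+1$, either value of $c_{t_1}$ gives a conflict by (G2), and splitting refutes $\beta$.

Otherwise let $t'=\lfloor(t_1+t_2)/2\rfloor$. We show, by downward induction on $|\pi|$, that $\beta\cup\pi$ is refuted for every light $\pi$ over $X_{t'}$. If no word of $A_{t'}$ satisfies $\pi$, this follows from $H(t')$. If some word does, the downward induction hypothesis and probing show that $\beta\cup\pi$ propagates to $X_{t'}=v_\pi$.

We then apply the Claim to $\beta\cup\pi$, on the interval $(t',t_2)$ if $v_\pi\in A_{t'}$ and on $(t_1,t')$ otherwise. The size condition holds because the rounded logarithm has dropped by at least one. Taking $\pi=\emptyset$ proves the Claim.

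The Claim with $t_1=0$ and $t_2=t$ gives $H(t)$. Since $A_T=\emptyset$, the statement $H(T)$ refutes the empty set. Lemma A.1 with $d=(2N+1)^w$ gives the theorem. ∎

### A.4 Proof of Theorem 4.2

The problem has an early contradiction, which forward search finds at once, and a late contradiction, which is hard for resolution. The late one attracts the random decisions. Diverting a solver into a hard subformula is also the idea behind the lower bounds of Vinyals [2020] for activity-based heuristics.

*The problem.* Let $k=\lceil\log_2p\rceil$, $h=p(p+1)$ and $n=k+h+2$. Steps $0,\dots,k-1$ are *early*, steps $k+1,\dots,k+h$ are *late*, and steps $k$ and $n-1$ are *checks*.

The fluents are $ok$, clock fluents $d_0,\dots,d_n$, and a fluent $x_t$ for each early or late step $t$. Each late $x_t$ also has $Q$ copies, where $Q$ is fixed below. Initially only $ok$ and $d_0$ are true. The goal is $d_n$.

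The actions of step $t$ are executable when $d_t\wedge\neg d_{t+1}$ holds, and they cause $d_{t+1}$. An early or late step has two actions: $set_t$, which also causes $x_t$ and its copies, and $skip_t$.

Let $E$ consist of all $2^k$ clauses that mention every early $x_t$. Let $H$ be the pigeonhole formula for $p+1$ pigeons and $p$ holes, written on the late $x_t$. For each clause of $E$, the only action of step $k$ causes $\neg ok$ if that clause is false. The only action of step $n-1$ does the same for $H$.

The temporal constraint is $\phi_0$, where

$$\phi_n=ok\wedge d_n,\qquad \phi_t=(ok\wedge d_t)\wedge\mathbf{next}(\phi_{t+1}).$$

Every branch violates it just after step $k$, so forward search visits $O(2^k)=O(p)$ states.

*The encoding.* For this constraint, $\Pi_n^{TLP}$ adds the following rules to $\Pi_n$.

$$
\begin{array}{l}
hf(l,t)\leftarrow holds(l,t)\\
hf(\psi\wedge\chi,t)\leftarrow hf(\psi,t),hf(\chi,t)\\
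hf(\mathbf{next}(\psi),t)\leftarrow hf(\psi,t+1)\\
hf\_during(\psi,t,t)\leftarrow hf(\psi,t)\\
hf\_during(\psi,t,t')\leftarrow hf(\psi,t),hf\_during(\psi,t+1,t')\qquad(t<t')\\
\bot\leftarrow not\ hf(\phi_0,0)
\end{array}
$$

The initial propagation makes $holds(ok,t)$ and $holds(d_t,t)$ true for all $t$. By induction on $t$, it then fixes all clock atoms and all atoms $possible(a,t)$. It makes the two checks occur and falsifies every occurrence at the wrong step. It fixes $x_t$ and its copies up to time $t$, and falsifies all bodies for $\neg ok$. We substitute the propagated values.

The remaining variables fall into blocks $Z_t$, one for each early or late step. The block $Z_t$ contains the undetermined atoms $occ(\cdot,t)$ and $nocc(\cdot,t)$, the undetermined atoms about $x_t$ and its copies, and the undetermined bodies that mention these atoms. Apart from clauses within one block, there remain only the clauses of $E$ and $H$, written with the atoms $holds$ at the times of the checks.

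The clauses within $Z_t$ have a model $M_t^1$ in which $set_t$ occurs and a model $M_t^0$ in which $skip_t$ occurs. These models differ on every variable of $Z_t$ that appears in $E$ or $H$. Once $occ(set_t,t)$ is assigned, propagation assigns all those variables accordingly.

Take $X_t=holds(\cdot,t)$, and let $c_t$ be the occurrence of $set_t$ or of the check at time $t$. This gives a search graph of breadth $2^k$ and proves (i).

*Early decisions are rare.* Let $J$ be the number of variables in early blocks. It is polynomial in $p$ and independent of $Q$. Put $Q=p(ph+k)J$.

Call the atoms $holds(y,t+1)$ *heavy*, where $y$ is a copy of a late $x_t$. Each is equivalent to $occ(set_t,t)$ through binary clauses. Since $H$ is unsatisfiable, a conflict-free trail leaves some late $occ(set_t,t)$ unassigned. It therefore leaves at least $Q$ heavy atoms unassigned.

Consider the decisions of a run that are early or heavy. Each of them is early with conditional probability at most $J/Q$. There are at most $h$ heavy decisions between two conflicts, and hence at most $ph$ in a run. The probability that a run has at least $k-1$ early decisions is thus at most

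$$\binom{ph+k}{k-1}\left(\frac JQ\right)^{k-1}\le p^{-(k-1)}.$$

With probability at least $1-1/p$, none of the first $p^{k-2}$ runs has that many. Assume this from now on.

*The solver does not halt.* Regard each early block as one part, and all late blocks together with $H$ as another. Until a clause of $E$ is used as a reason or a conflict, every learned clause is derived by resolution within one part. Until then, the trail literals in an early block follow from the clauses and decisions of that block.

A first use of a clause of $E$ needs $k-1$ false literals in distinct early blocks. Because of the two models $M_t^0$ and $M_t^1$, each of these needs a decision in its block. So no clause of $E$ is used in the first $p^{k-2}$ runs.

If the solver halts during these runs, it yields a resolution refutation of one part with $p^{O(\log p)}$ steps. The early blocks are satisfiable, so this part is the late one. Replace each variable of $Z_t$ by $0$, $1$, $x_t$ or $\neg x_t$, according to its values in $M_t^0$ and $M_t^1$. The clauses within blocks become tautologies, and the other clauses become $H$. Substituting literals and constants does not lengthen a resolution refutation. For large $p$ this contradicts B.3. ∎

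### A.5 Proof of Theorem 5.1

The modules consist of acyclic definitions of new atoms, and of constraints that these definitions always satisfy. Item (i) follows from B.2 for answer sets, and directly for completions.

Let $F=\mathrm{Comp}(P^+)$ have $N$ variables. The digit atoms and their bodies number $z^{O(1)}q$. Everything else has size polynomial in $z$ and $\log q$. Hence $N\le z^{c_0}q$ for an absolute constant $c_0$. Let $q$ be the least power of two with $q\ge(2z^{c_0}/\varepsilon)^{1/\delta}$. The construction then takes polynomial time, and

$$2N/\varepsilon\le q^{1+\delta}.\tag{1}$$

Fix a decisive search graph under $\kappa$, and consider one module. Append the accumulated weight to each node. This gives the *weighted graph*, a search graph for the layers $Y_t$. From now on $A_t$ and $f_t$ refer to it. Its breadth $S'$ is at most $2^\mu$ and at most $(4T^2+1)S$.

Let $k$ be least such that $q^k\ge2S'$. Then $1\le k\le\mu+1$. We use the stages of Appendix A.2 with $w=k+9$.

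For $a\in[q]^k$, $0\le i\le k$ and $e\in\{0,1\}$, define

$$
\begin{aligned}
\mathrm{key}(t,a)&=\{digit(t,j,a_j):j\le k\},\\
B(t,a)&=\{y\in A_t:h_{t,j}(y)=a_j\text{ for }j\le k\},\\
\mathrm{key}(t,i,a)&=\{digit(t+1,j,a_j):j\le i\}\cup\{digit(t,j,a_j):i<j\le k\},\\
\Lambda(t,e,i,a)&=\{f_t(y,e):y\in A_t,\ h_{t+1,j}(f_t(y,e))=a_j\text{ for }j\le i,\ h_{t,j}(y)=a_j\text{ for }i<j\le k\}.
\end{aligned}
$$

Thus $\mathrm{key}(t,i,a)$ is a key in which the first $i$ digits have been exchanged. Call the module *good* if the following two conditions hold.

- All sets $B(t,a)$ and $\Lambda(t,e,i,a)$ have fewer than $L$ elements.
- If there is a complete path, then exactly one has minimum weight.

**Lemma A.2.** A module is good with probability more than $1/2$.

*Proof.* By B.4, the second condition fails with probability at most $1/4$. Now fix the weights, and fix $t$, $e$ and $i$.

If some $\Lambda(t,e,i,a)$ has at least $L$ elements, there are $L$ words in $A_t$ that have distinct successors and give the same vector $a$. The words themselves are then also distinct. For each $j$, the $j$-th entries of their vectors are the values of one hash function at $L$ distinct points. Different $j$ use independent functions. The probability that such words exist is therefore at most

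$$(S')^Lq^{-k(L-1)}\le S'\,2^{-(L-1)}\le2^{\mu-L+1}.$$

For fixed $t$, the same bound applies to the sets $B(t,a)$. There are at most $T+1+2T(k+1)\le2T(\mu+3)$ events in all. Their total probability is at most $2T(\mu+3)2^{-\mu-T-5}\le1/16$. ∎

With probability at least $1-2^{-z}$, one of the $z$ modules is good. We work with that module.

An *observation* of layer $t$ is a literal over $Y_t$, or a digit or residue atom of that layer. A word $y$ gives every observation a truth value, and propagation from $Y_t=y$ derives this value.

We say that $\alpha$ *confines* layer $t$ to a set $\Lambda$ of words at stage $s$ if the following holds. Whenever $\gamma$ is a set of at most two observations of layer $t$ and no word of $\Lambda$ satisfies all of $\gamma$, the set $\alpha\cup\gamma$ is refuted at stage $s$. Confinement to a set implies confinement to its supersets.

**Lemma A.3.** Let $\alpha$ confine layer $t$ to $\Lambda$ at stage $s$, where $|\Lambda|<L$. Let $\beta\supseteq\alpha$ and $|\beta|\le w-2$. If $F,\beta,Y_t=y\vdash\bot$ for every $y\in\Lambda$, then $\beta$ is refuted at stage $s+2$.

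*Proof.* The product of the positive differences between elements of $\Lambda$ is less than $2^{\mu L^2}=2^R$. By B.5, some $r\le R$ does not divide it. The elements of $\Lambda$ then have distinct residues modulo $r$.

Let $x=res(t,r,a)$. If no element of $\Lambda$ has residue $a$, then $\alpha\cup\{x\}$ is refuted at stage $s$. Otherwise let $y$ be the unique such element. For each literal $\ell$ of $Y_t=y$, the set $\alpha\cup\{x,\neg\ell\}$ is refuted at stage $s$. Probing gives $\Sigma_{s+1},\alpha,x\vdash Y_t=y$.

In both cases $\beta\cup\{x\}$ is refuted at stage $s+1$. We finish by splitting on the clause that lists the residues modulo $r$. ∎

**Lemma A.4.** Let $|\kappa'|\le3$. Suppose that deleting some edges of the weighted graph, and the nodes that become unreachable, gives a graph that satisfies (G1) and (G2) under $\kappa'$ and has no complete path. Then $\kappa'$ is refuted at stage $d=T(3k+3)+k$.

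*Proof.* Define the sets $B$ and $\Lambda$ for the smaller graph. They are subsets of the original ones, so they have fewer than $L$ elements. Every set $\beta$ used below has at most $|\kappa'|+k+4\le w-2$ literals.

We prove the following statement by induction on $t$.

$I(t)$: for every $a$, the set $\kappa'\cup\mathrm{key}(t,a)$ confines layer $t$ to $B(t,a)$ at stage $t(3k+3)$.

For $t=0$, propagation from $\kappa'$ gives the initial word and the values of all its observations. If this word is not in $B(0,a)$, it contradicts the key. If it is, it contradicts every relevant $\gamma$.

Assume $I(t)$ with $t<T$, and fix $e$. Put

$$\alpha(i,a)=\kappa'\cup\{c_t=e\}\cup\mathrm{key}(t,i,a).$$

We show by induction on $i$ that, for every $a$, the set $\alpha(i,a)$ confines layer $t+1$ to $\Lambda(t,e,i,a)$ after $3i+2$ further stages.

*Base.* Let $\gamma$ be satisfied by no word of $\Lambda(t,e,0,a)$, and put $\beta=\alpha(0,a)\cup\gamma$. For $y\in B(t,a)$, propagation from $\beta$ and $Y_t=y$ gives a conflict or the successor $f_t(y,e)$. This successor lies in $\Lambda(t,e,0,a)$ and so contradicts $\gamma$. By $I(t)$ and Lemma A.3, $\beta$ is refuted two stages later.

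*Step.* Let $i\ge1$, and let $\gamma$ be satisfied by no word of $\Lambda(t,e,i,a)$. For $b\in[q]$, let $a^b$ be $a$ with its $i$-th entry replaced by $b$. Put

$$\beta_b=\alpha(i,a)\cup\gamma\cup\{digit(t,i,b)\}=\alpha(i-1,a^b)\cup\gamma\cup\{digit(t+1,i,a_i)\}.$$

By the induction hypothesis, $\alpha(i-1,a^b)$ confines layer $t+1$ to $\Lambda(t,e,i-1,a^b)$. Let $y'$ be a word of this set. If $h_{t+1,i}(y')\ne a_i$, then $y'$ contradicts the new digit. Otherwise $y'\in\Lambda(t,e,i,a)$, so it contradicts $\gamma$.

Lemma A.3 therefore refutes every $\beta_b$ in two more stages. Splitting on the atoms $digit(t,i,b)$ refutes $\alpha(i,a)\cup\gamma$ in one more. This completes the inner induction.

For $i=k$ we have $\mathrm{key}(t,k,a)=\mathrm{key}(t+1,a)$ and $\Lambda(t,e,k,a)\subseteq B(t+1,a)$. Splitting on $c_t$ now gives $I(t+1)$.

Finally, every $B(T,a)$ is empty. Taking $\gamma=\emptyset$ in $I(T)$ refutes $\kappa'\cup\mathrm{key}(T,a)$ for all $a$. Splitting on the $k$ digits in turn refutes $\kappa'$. ∎

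We can now prove item (ii). We have $q^k\le2S'q$, so (1) gives

$$(2N/\varepsilon)^w\le\big(q^{k+9}\big)^{1+\delta}\le\big(2S'q^{10}\big)^{1+\delta}=z^{O(1)}S^{1+\delta}.$$

The quantities $d$, $w$ and $N$ are polynomial in $z$. By Lemma A.1, after an expected $z^{O(1)}S^{1+\delta}$ runs the solver has halted or its database $\mathcal D$ simulates $\Sigma_{d+1}$. There are two cases.

*Case 1: there is no complete path.* Since the graph is decisive, $\kappa=\emptyset$. Lemma A.4 refutes the empty set. Hence $\mathcal D\vdash\bot$ and the solver halts.

*Case 2: there is a complete path.* Let $e^*$ be the unique complete path of minimum weight $x^*$. Put $\kappa^*=\kappa\cup\{total(x^*)\}$ and $\kappa_t=\kappa^*\cup\{c_t=1-e_t^*\}$.

For a given $t$, delete the edges of step $t$ labelled $e_t^*$. Also delete the edges into words of the last layer whose weight is not $x^*$. Under $\kappa_t$, each deleted edge gives a conflict by propagation, so (G1) and (G2) hold. No complete path remains. Lemma A.4 refutes $\kappa_t$, and probing gives

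$$\mathcal D,\kappa^*\vdash c_t=e_t^*\qquad\text{for every }t.$$

By (G3) and the definitions in the modules, these choices propagate to a total model $M$ of $F$ that satisfies $\kappa^*$. The model $M$ also satisfies $\mathcal D$, so propagation from a subset of $\kappa^*$ never gives a conflict. A run that begins by deciding the missing literals of $\kappa^*$ therefore returns $M$. Every further run does so with probability at least $(\varepsilon/2N)^2$. This adds only $z^{O(1)}$ runs in expectation. ∎

### A.6 Proof of Corollary 5.2

Item (i) follows from Proposition 3.2 and Theorems 3.4 and 5.1.

For (ii), take $\kappa=\{\neg above(\theta)\}$. An edge into a node of rank greater than $\theta$ gives a conflict with $\kappa$ by propagation. Deleting these edges leaves a search graph under $\kappa$ that has a complete path. Theorem 5.1 applies to it.

For (iii), do the following for $B=1,2,4,\dots$, limiting each call to $B$ runs.

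1. Call the solver on $P^+$, and stop if it halts.
2. For $t=0,\dots,T-1$, call it with the unit constraints $c_0=e_0,\dots,c_{t-1}=e_{t-1}$ and $c_t=0$. Set $e_t=1$ if it reports unsatisfiability, and $e_t=0$ otherwise.
3. Stop if $e$ is a complete path.

If there is no plan, depth-first search visits the whole graph. Then $S\le V$, and Theorem 5.1 bounds the first call.

Otherwise let $e^*$ be the lexicographically first complete path, which is the one that depth-first search finds. Suppose that $e$ agrees with $e^*$ before step $t$. If $e_t^*=0$, the call cannot report unsatisfiability, so $e_t=0$. If $e_t^*=1$, the constrained program has a search graph with no complete path. This graph consists of the common prefix and the nodes reachable through choice $0$. Depth-first search visits all of these nodes, so the breadth is at most $V$.

Unit constraints change neither $z$ nor the modules. With probability at least $1-T2^{-z}$, the bound of Theorem 5.1 therefore holds for all the graphs just mentioned, of which there are at most $T$. Let $B_0=4Tz^cV^{1+\delta}$. By Markov's inequality, each iteration with $B\ge B_0$ succeeds with probability at least $3/4$. The budgets only double, so the expected total is $O(TB_0)$ runs. ∎

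### A.7 Proof of Theorem 5.3

We use the connection between unit propagation and monotone circuits due to Bessiere et al. [2009]. Let $k=9d+1$.

There are fluents $in_u$ for $u\in\{1,\dots,p\}$ and $edge_{uv}$ for unordered pairs of distinct vertices, all initially false. The action $pick(u)$ requires $\neg in_u$. It causes $in_u$, and it causes $edge_{uv}$ if $in_v$ holds. The actions $left$ and $right$ are always executable and have no effects.

The program prescribes $k$ picks followed by $2p^2$ choices between $left$ and $right$, and $n=k+2p^2$. At most $p^k$ states occur at each time, which gives (i).

For a graph $G$, let the goal $\Delta_G$ contain $\neg edge_{uv}$ for each non-edge of $G$. A plan exists exactly when $G$ has a $k$-clique.

Let $F$ be an open encoding of size at most $p^{3d}$. Let $\beta$ be an assignment to the last $2p^2$ atoms $occ(left,t)$. Put $g_\beta(G)=1$ if propagation in $F$ from $\beta$ and $\Delta_G$ has no conflict.

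Unrolling propagation, with one gate for each literal in each round, gives a monotone circuit of size $O(|F|^3)$ that detects a conflict from the non-edges of $G$. Its dual is a monotone circuit of size $O(p^{9d})$ that computes $g_\beta$ from the edges.

By soundness, $g_\beta$ accepts every graph with a $k$-clique. By B.6, it must also accept a graph with no $k$-clique. There are $2^{2p^2}$ assignments and fewer than $2^{p^2}$ graphs. Hence some graph $G$ with no $k$-clique is accepted for at least $2^{p^2}$ assignments $\beta_1,\beta_2,\dots$. Let $U_i$ be the conflict-free closure of $\beta_i$ under $F$ and $\Delta_G$.

In run $i$, the solver first decides the unassigned literals of $\beta_i$. It then decides arbitrarily until it reaches a conflict, which must happen because there is no plan.

We show by induction on $i$ that, at the start of run $i$, every $U_j$ with $j\ge i$ is closed and conflict-free for the database. Given this, the trail stays in $U_i$ during the first phase of run $i$. So the solver decides a subset $\beta_i'\subseteq\beta_i$ that propagates to all of $\beta_i$.

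For $j>i$ we cannot have $\beta_i'\subseteq\beta_j$, since $U_j$ would then contain both $\beta_i$ and $\beta_j$. Hence $\beta_j$ falsifies a decision of run $i$, and so it satisfies the learned clause. This preserves the invariant. The solver thus has a conflict for each $\beta_i$. ∎

## Appendix B – Results Used in the Proofs

**B.1** [Son et al. 2006, Theorem 3.1]. For a consistent action theory, every trajectory of length $n$ from the initial state that achieves $\Delta$ is described by the atoms $holds$ and $occ$ of an answer set of $\Pi_n$.

**B.2** (Splitting) [Lifschitz and Turner 1994]. Suppose that no atom of $P$ is the head of a rule of $P'$. Then the answer sets of $P\cup P'$ are the sets $M\cup M'$, where $M$ is an answer set of $P$ and $M'$ is an answer set of $P'$ partially evaluated by $M$.

**B.3** [Haken 1985]. Every resolution refutation of the pigeonhole formula for $p+1$ pigeons and $p$ holes has length $2^{\Omega(p)}$.

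**B.4** (Isolation Lemma) [Mulmuley et al. 1987]. Give the elements of a $T$-element set independent uniform weights from $\{1,\dots,W\}$. Any nonempty family of subsets then has a unique member of minimum weight with probability at least $1-T/W$.

**B.5** [Nair 1982]. For $R\ge7$, $\mathrm{lcm}(1,\dots,R)\ge2^R$.

**B.6** [Alon and Boppana 1987]. For fixed $k\ge3$, monotone circuits that detect a $k$-clique in a graph on $p$ vertices have size $\Omega(p^k/(\log p)^k)$.
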